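# Bearing Rigidity and the Collision Set of Bearing-Only Formation Stabilization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bearing-only projection law of Zhao and Zelazo stabilizes an infinitesimally bearing rigid formation almost globally, provided that no two neighbors collide. This paper determines when that proviso excludes only a set of measure zero. For infinitesimally bearing rigid targets with distinct points in any dimension $d\ge2$, it does so if and only if the target is a regular simplex and the graph is complete. For every other such target, an open set of initial formations leads to a collision. If the degrees are bounded and a fixed fraction of the agents are uniformly nondegenerate corners, the collision-free fraction of initial formations is exponentially small in the number of agents. The companion law without a global frame has an open set of collisions for every such target with at least three agents. We also show that constant nonnegative gains can exclude open sets of collisions only if they have one explicit form. A choice of this form, with directed sensing, stabilizes any non-collinear shape with distinct points, without collisions, from almost every initial formation.

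## I. Introduction

In bearing-only formation control, agents must form a prescribed shape while measuring only the directions to their neighbors. A basic result of the area is due to Zhao and Zelazo [1], who built on the planar work in [2]. They proved that a law made of orthogonal projections stabilizes every infinitesimally bearing rigid formation in every dimension. For a given centroid and scale, the only exceptional initial formation is the point reflection of the target. The law was later carried over to directed graphs [3]; see [4] for a survey.

A bearing is undefined when two neighbors coincide, so the result holds only up to the first collision. This is pointed out in [1], together with one colliding trajectory and a condition that excludes collisions near the target. Later works give local conditions of the same kind [5], add avoidance mechanisms [6], or assume that collisions do not occur. The recent paper [7, Remark 1] describes the last option as the standard convention behind almost global claims. To our knowledge, it has not been asked how many initial formations this convention discards for the projection law. One might expect very few. Collisions have codimension $d\ge2$, and the control term of each edge leaves the length of that edge unchanged.

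The first contribution of this paper is a complete answer for infinitesimally bearing rigid targets with distinct points. The discarded set has measure zero exactly for regular simplices on complete graphs, and otherwise it has interior points (Theorem 3). In the plane, only the segment and the equilateral triangle remain. Necessity is a consequence of rigidity itself: if there is no open set of collisions, the control vectors aimed at any one agent form an infinitesimal bearing motion. Sufficiency requires an analysis of collisions of arbitrarily many agents.

Second, we show that the discarded set can be almost everything. For bounded degree, the collision-free fraction decays exponentially in the number of uniformly nondegenerate corners (Theorem 2). Without a global frame, even regular simplices with three or more agents have open sets of collisions (Theorem 4).

Third, we consider constant nonnegative gains, possibly asymmetric. An open set of collisions exists unless the gain of agent $i$ on agent $j$ is their desired distance times a weight depending only on $j$ (Theorem 1). With three nonzero weights, we obtain a time-invariant law that stabilizes any non-collinear shape with distinct points almost globally, with no assumption on collisions (Theorem 5).

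Section II defines the collision set. Sections III and IV treat the cases with and without a global reference frame. Section V shows how almost global stability can be recovered. Examples and conclusions follow in Sections VI and VII.

*Notations.* The graph $\mathcal G=(\mathcal V,\mathcal E)$ is undirected, $\mathcal V=\{1,\dots,n\}$, and $\mathcal N_i$ is the set of neighbors of $i$. Throughout, $n\ge2$ and $d\ge2$. For a configuration $p=(p_1,\dots,p_n)\in\mathbb R^{dn}$, write $e_{ij}=p_j-p_i$ and $g_{ij}=e_{ij}/\|e_{ij}\|$. A star marks the same quantities for the target $p^*$. For a unit vector $u$, let $P_u=I_d-uu^{\mathrm T}$. A set is *null* if it has Lebesgue measure zero.

## II. The Collision Set

An *infinitesimal bearing motion* of $\mathcal G(p^*)$ is a vector $\delta\in\mathbb R^{dn}$ with $\delta_j-\delta_i\in\operatorname{span}\{e_{ij}^*\}$ for every edge $(i,j)$.

**Assumption 1.** The points $p_i^*$ are distinct, and $\mathcal G(p^*)$ is infinitesimally bearing rigid. That is, every infinitesimal bearing motion has the form $\delta_i=\gamma p_i^*+\zeta$ with $\gamma\in\mathbb R$ and $\zeta\in\mathbb R^d$.

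The control law of [1] is
$$\dot p_i=-\sum_{j\in\mathcal N_i}P_{g_{ij}}g_{ij}^*. \tag{1}$$
We also study its weighted version
$$\dot p_i=-\sum_{j\in\mathcal N_i}k_{ij}P_{g_{ij}}g_{ij}^*. \tag{2}$$
Here the gains $k_{ij}\ge0$ are constant, and $k_{ij}+k_{ji}>0$ exactly when $(i,j)\in\mathcal E$. Directed sensing is included, since one of the two gains of an edge may vanish.

The right-hand side of (2) is smooth and bounded on the open dense set $\mathcal D$ of configurations in which neighbors are distinct. Let $\phi_t$ be its flow on $\mathcal D$, and let $[0,T(p))$ be the maximal forward interval of existence from $p$. If $T$ is finite, the limit $p(T)$ exists, and two neighbors coincide in it.

**Definition 1 (Collision Set).** The *collision set* is $\mathcal C=\{p\in\mathcal D:T(p)<\infty\}$.

**Problem 1.** Determine the target formations for which $\mathcal C$ is null.

The set $\mathcal C$ is invariant under translations and positive scalings. It is therefore determined by its intersection with a sphere $\mathcal S$ of configurations with fixed centroid $\bar p$ and fixed scale $(\frac1n\sum_i\|p_i-\bar p\|^2)^{1/2}>0$. This sphere is the state space used in [1].

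**Remark 1.** Coincidences of non-neighbors before time $T$ are always negligible. The set $\{p\in\mathcal D:p_i=p_j\}$ has dimension $dn-d$. The initial formations that reach it form the image, under the smooth map $(t,p)\mapsto\phi_{-t}(p)$, of a manifold of dimension $dn-d+1<dn$. This image is null.

## III. Collisions with a Global Reference Frame

### A. Open Sets of Collisions

We first consider the more general system
$$\dot p_i=-\sum_{l\in\mathcal N_i}P_{g_{il}}a_{il}, \tag{3}$$
where the $a_{il}\in\mathbb R^d$ are constant and $a_{il}=0$ for non-neighbors. Law (2) is the case $a_{il}=k_{il}g_{il}^*$. For an edge $(i,j)$, let $\mathcal L=(\mathcal N_i\cup\mathcal N_j)\setminus\{i,j\}$ and
$$a=a_{ij}-a_{ji},\qquad b_l=a_{il}-a_{jl}\quad(l\in\mathcal L).$$

**Definition 2 (Capturing Edge).** The edge $(i,j)$ is *capturing* if $a$ and $b_h$ are linearly independent for some $h\in\mathcal L$.

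When two neighbors are close, their bearing changes quickly and locks onto one direction. For a capturing edge, the other agents can be placed so that the pair closes in along that direction.

**Lemma 1 (Capture).** *Let $(i,j)$ be a capturing edge. There are $\epsilon,\tau_0>0$ with the following property. For each $\tau\in(0,\tau_0]$ there is a nonempty open set $\mathcal O$ of positions of the agents in $\mathcal N_i\cup\mathcal N_j$ such that $T\le\tau$ whenever these agents start in $\mathcal O$, wherever the others start.*

*This remains true if the vectors in (3) are replaced by continuous functions of time with $\sum_l\|a_{kl}(t)-a_{kl}\|\le\epsilon/4$ for all $k\in\mathcal V$ and $t\in[0,\tau]$.*

*Proof.* Let $u_h=(a+2b_h)/\|a+2b_h\|$. For every other $l\in\mathcal L$, choose a unit vector $u_l$ with $P_{u_l}b_l=0$. Set
$$w=\sum_{l\in\mathcal L}P_{u_l}b_l=P_{u_h}b_h,\qquad v=a+w.$$
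Linear independence gives $w\ne0$. Since $P_{u_h}a=-2w$, we have
$$w^{\mathrm T}v=-\|w\|^2.$$
Let $U$ be an upper bound for $\sum_l\|a_{kl}\|$ over all $k$. Then $\|w\|\le\|v\|\le2U$. Define
$$\mu=\frac{\|w\|^2}{\|v\|},\quad \eta=\frac{\|w\|}{4\|v\|},\quad \epsilon=\frac\mu8,\quad \rho=\frac{\epsilon}{8U},\quad \tau_0=\frac{\rho}{4U},\quad r=\frac{\mu\tau}{4}. \tag{4}$$
These satisfy $\eta\le1/4$, $\rho\le1/32$ and $r\le\rho/8$. Let $\mathcal O$ be given by
$$\|p_i\|<r,\quad\|p_j\|<r,\quad p_i\ne p_j,\quad\angle(g_{ij},v)<\eta,\quad\|p_l-u_l\|<r\ \ (l\in\mathcal L).$$

Suppose that a solution starting in $\mathcal O$ has $T>\tau$. All speeds are at most $2U$, so $\|p_i\|$, $\|p_j\|$ and $\|p_l-u_l\|$ stay below $\rho$ on $[0,\tau]$. Hence $P_{g_{il}}$ and $P_{g_{jl}}$ stay within $2\rho$ of $P_{u_l}$ in spectral norm. With $e=e_{ij}$ and $g=g_{ij}$, it follows that
$$\dot e=P_ga+w+\xi(t),\qquad\|\xi\|\le4U\rho+\epsilon/2=\epsilon.$$
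In polar form this reads
$$\frac{d}{dt}\|e\|=g^{\mathrm T}(w+\xi),\qquad\|e\|\,\dot g=P_g(v+\xi).$$

Let $\theta=\angle(g,v)$. Whenever $\theta=\eta$,
$$\|e\|\frac{d}{dt}\cos\theta\ge(\|v\|\sin\eta-\epsilon)\sin\eta>0,$$
because $\|v\|\sin\eta>\|v\|\eta/2=\|w\|/8\ge\epsilon$. Thus $\theta<\eta$ throughout $[0,\tau]$, and so
$$\frac{d}{dt}\|e\|\le-\mu+\eta\|w\|+\epsilon\le-\frac\mu2.$$
Since $\|e(0)\|<2r=\mu\tau/2$, this is a contradiction. ∎

For a rigid target, capturing edges are very hard to avoid.

**Theorem 1 (Necessary Gains).** *Consider law (2) under Assumption 1. There is a capturing edge, and hence $\mathcal C$ has interior points, unless there are weights $m_1,\dots,m_n\ge0$ such that*
$$k_{ij}=m_j\|e_{ij}^*\|\quad\text{for all }i\ne j. \tag{5}$$

*Proof.* Suppose that no edge is capturing. Fix $h\in\mathcal V$, and define $\delta_h=0$ and $\delta_i=k_{ih}g_{ih}^*$ for $i\ne h$. We claim that $\delta$ is an infinitesimal bearing motion.

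For an edge containing $h$, the required condition holds by definition. For any other edge $(i,j)$, the difference $\delta_i-\delta_j$ equals $b_h$ if $h\in\mathcal L$ and is zero otherwise. Since the edge is not capturing, this difference is a multiple of $a=(k_{ij}+k_{ji})g_{ij}^*\ne0$. This proves the claim.

By Assumption 1 and $\delta_h=0$, there is a scalar $m_h$ with $\delta_i=m_h(p_h^*-p_i^*)$ for all $i$. This says that $k_{ih}=m_h\|e_{ih}^*\|$, and in particular $m_h\ge0$. So if (5) fails, some edge is capturing, and Lemma 1 gives interior points of $\mathcal C$. ∎

Condition (5) is restrictive: an agent that is observed by one agent must be observed by all. For symmetric gains, it says that the graph is complete and the gains are proportional to the desired distances.

The set $\mathcal O$ in Lemma 1 involves only the agents near one edge. A large sparse formation therefore has many independent chances to collide. For $\sigma>0$, call agent $i$ a *$\sigma$-corner* if it has neighbors $j$ and $h$ that are not neighbors of each other and satisfy $\|P_{g_{ij}^*}g_{ih}^*\|\ge\sigma$.

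**Theorem 2 (Exponentially Small Collision-Free Set).** *For all $d$, $\Delta$ and $\sigma>0$ there is $\kappa>0$ with the following property. If $\mathcal G$ has maximum degree at most $\Delta$ and the target has $N$ agents that are $\sigma$-corners, then under law (1)*
$$\frac{\operatorname{area}(\mathcal S\setminus\mathcal C)}{\operatorname{area}(\mathcal S)}\le e^{-\kappa N}.$$

*Proof.* We may assume $N\ge1$, so that $\Delta\ge2$. Let the initial positions be independent standard Gaussian vectors. After centering and rescaling, the configuration is uniform on $\mathcal S$. The ratio to be bounded is therefore the probability that $T=\infty$.

At a $\sigma$-corner $i$, the edge $(i,j)$ is capturing, with $a=2g_{ij}^*$ and $b_h=g_{ih}^*$. The proof of Lemma 1 gives $w=(g_{ih}^*-g_{ij}^*)/2$, so $\|w\|\ge\sigma/2$. Take $U=\Delta$ and $\tau=\tau_0$. By (4), both $r$ and $\eta$ are bounded below in terms of $\Delta$ and $\sigma$. The set $\mathcal O$ involves at most $2\Delta$ agents, all within distance $2$ of the origin. Its probability is thus at least some $\pi_0=\pi_0(d,\Delta,\sigma)>0$.

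A ball of radius four in $\mathcal G$ contains at most $\Delta^5$ agents. We can therefore choose greedily at least $N/\Delta^5$ corners whose mutual graph distances are at least five. Their sets $\mathcal N_i\cup\mathcal N_j$ are disjoint, so the corresponding events are independent. Each of these events forces $T<\infty$. Hence the probability that $T=\infty$ is at most $(1-\pi_0)^{N/\Delta^5}$. ∎

### B. Collisions of Measure Zero

We now turn to conditions under which $\mathcal C$ is null. The lemmas of this subsection assume distinct target points, but not rigidity of $\mathcal G(p^*)$.

**Definition 3 (Reversed Collision).** A solution with $T<\infty$ ends in a *reversed collision* if, for every edge with $p_i(T)=p_j(T)$, we have $g_{ij}^{\mathrm T}(t)g_{ij}^*\le0$ for all $t<T$ sufficiently close to $T$.

The next proof is a volume argument, in the spirit of Saari's work on gravitational collisions [8] and Rantzer's density criterion [9].

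**Lemma 2.** *Under law (2), the initial formations that end in a reversed collision form a null set.*

*Proof.* The map $e\mapsto P_{e/\|e\|}g^*$ has divergence $-(d-1)e^{\mathrm T}g^*/\|e\|^2$. Hence the vector field $f$ of (2) satisfies
$$\operatorname{div}f=-(d-1)\sum_{(i,j)\in\mathcal E}(k_{ij}+k_{ji})\frac{g_{ij}^{\mathrm T}g_{ij}^*}{\|e_{ij}\|},$$
where each edge is counted once. Before a reversed collision, the colliding edges eventually make nonnegative contributions, and the other edges make bounded ones. By Liouville's formula, $\det D\phi_t(p)$ is bounded away from zero on $[0,T)$. So $p$ belongs, for some integer $K$, to the Borel set
$$\mathcal Z_K=\{p\in\mathcal D:\|p\|\le K,\ T(p)\le K,\ \det D\phi_t(p)\ge1/K\text{ for all }t\in[0,T(p))\}.$$

Divide $(0,K]$ into $L$ intervals $(t_k,t_k+\tau]$ of length $\tau=K/L$, and let $U$ bound the speeds. Consider the part of $\mathcal Z_K$ on which $T\in(t_k,t_k+\tau]$. The map $\phi_{t_k}$ sends it injectively into a fixed ball, and every image configuration has two agents within distance $2U\tau$. The image therefore has volume at most $C\tau^d$, with $C$ independent of $k$ and $L$. By the change of variables formula,
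$$\operatorname{vol}(\mathcal Z_K)\le LKC(K/L)^d.$$
Since $d\ge2$, letting $L\to\infty$ shows that $\mathcal Z_K$ is null. ∎

Under (5), law (2) becomes
$$\dot p_i=-\sum_{l\ne i,\ m_l>0}m_lP_{g_{il}}e_{il}^*. \tag{6}$$
We call the agents with $m_l>0$ *anchors*. Anchors need not be stationary.

**Lemma 3 (Pairs).** *Consider a solution of (6) with $T<\infty$. Suppose that neighbors $i$ and $j$ satisfy $p_i(T)=p_j(T)$, and that no anchor other than $i$ and $j$ is at this point at time $T$. Then $g_{ij}^{\mathrm T}g_{ij}^*\le0$ for all $t$ close to $T$.*

*Proof.* Write $e,g,e^*,g^*$ for the quantities of the edge $(i,j)$. For every other anchor $l$, we have $P_{g_{jl}}=P_{g_{il}}+O(\|e\|)$ near $T$. Also $e_{il}^*-e_{jl}^*=e^*$. Thus
$$\dot e=(m_i+m_j)P_ge^*+\sum_{l\ne i,j,\ m_l>0}m_lP_{g_{il}}e^*+O(\|e\|).$$
Let $\theta=\angle(g,g^*)$ and $z=e^{\mathrm T}g^*=\|e\|\cos\theta$. Projections are positive semidefinite, so for some constant $C$,
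$$\dot z\ge(m_i+m_j)\|e^*\|\sin^2\theta-C\|e\|.$$
If $z\ge0$, then $1\le\cos\theta+\sin^2\theta$, and hence $\|e\|\le z+\|e\|\sin^2\theta$. Near $T$ we have $C\|e\|\le(m_i+m_j)\|e^*\|$. It follows that $\dot z\ge-Cz$ whenever $z\ge0$. If $z$ were positive at such a time, it could not reach zero at $T$. But $z(T)=0$. ∎

For regular simplices, the same conclusion holds however many agents meet.

**Lemma 4 (Regular Simplices).** *If $\mathcal G$ is complete and all distances $\|e_{ij}^*\|$ are equal, then every collision under law (1) is reversed.*

*Proof.* See the Appendix. ∎

### C. Classification of Target Formations

Given $p(0)$, let $p^\infty$ be the configuration of the form $p_i^\infty=\gamma p_i^*+\zeta$, with $\gamma>0$, that has the centroid and scale of $p(0)$. We use the following result of [1, Theorems 9 and 11]. Law (1) preserves centroid and scale. Under Assumption 1, every solution with $T=\infty$ converges exponentially to $p^\infty$, unless $p(0)$ is the reflection of $p^\infty$ through the centroid.

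**Theorem 3 (Classification).** *For law (1) under Assumption 1, the following statements are equivalent:*

(a) *From almost every initial formation, no two agents ever coincide and $p(t)$ converges exponentially to $p^\infty$.*

(b) *The collision set $\mathcal C$ has no interior point.*

(c) *The graph is complete and $p^*$ is a regular simplex, that is, all distances $\|e_{ij}^*\|$ are equal.*

*In particular, $\mathcal C$ has interior points whenever $n\ge d+2$.*

*Proof.* Clearly (a) implies (b).

If (b) holds, Theorem 1 gives (5) with $k_{ij}\in\{0,1\}$. A rigid framework is connected, so every agent has a neighbor and every $m_j$ is positive. Hence $k_{ij}=1$ for all $i\ne j$. Then $\|e_{ij}^*\|=1/m_j=1/m_i$ for all $i\ne j$, which gives (c).

If (c) holds, then $\mathcal C$ is null by Lemmas 2 and 4. All pairs of agents are neighbors, and the reflected initial formations form a null set. The quoted result of [1] now gives (a).

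Finally, a regular simplex in $\mathbb R^d$ has at most $d+1$ vertices. ∎

## IV. Collisions without a Global Reference Frame

For agents in $\mathbb R^3$ with orientations $Q_i\in SO(3)$, the second law of [1] has the closed-loop form
$$\dot p_i=-\sum_{j\in\mathcal N_i}P_{g_{ij}}(Q_i+Q_j)g_{ij}^*,\qquad \dot Q_i=-\sum_{j\in\mathcal N_i}Q_i(Q_j^{\mathrm T}Q_i-Q_i^{\mathrm T}Q_j). \tag{7}$$
Its almost global convergence is studied in [1, Theorem 15], under a condition on the initial orientations that holds whenever they are all close to $I_3$. Here the equilateral triangle and the regular tetrahedron are no longer exceptions.

**Theorem 4 (Collisions without a Global Frame).** *Let $d=3$ and $n\ge3$, and let Assumption 1 hold. For every neighborhood $\mathcal W$ of $(I_3,\dots,I_3)$ in $SO(3)^n$, there is a nonempty open set of initial states in $\mathcal D\times\mathcal W$ from which two neighbors collide in finite time under (7).*

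*Proof.* The position dynamics is (3) with $a_{ij}(t)=(Q_i(t)+Q_j(t))g_{ij}^*$ on edges. We first find orientations $Q^0$ in the interior of $\mathcal W$ for which the constant vectors $(Q_i^0+Q_j^0)g_{ij}^*$ have a capturing edge.

If Theorem 3(c) fails, take $Q_i^0=I_3$ for all $i$. All edge gains then equal $2$. They violate (5), as in the proof of Theorem 3, so Theorem 1 supplies a capturing edge.

If Theorem 3(c) holds, then $g_{13}^*-g_{23}^*=g_{12}^*$. Let $Q_3^0$ be a small rotation that moves $g_{12}^*$ off its own span, and let $Q_i^0=I_3$ for $i\ne3$. For the edge $(1,2)$, the vectors $a=4g_{12}^*$ and $b_3=(I_3+Q_3^0)g_{12}^*$ are linearly independent.

The orientations have bounded velocities. So if $\tau$ is small and $Q(0)$ lies in a small neighborhood of $Q^0$, the perturbation bound of Lemma 1 holds on $[0,\tau]$. That lemma completes the proof. ∎

## V. Recovering Almost Global Stability

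### A. Continuation through Collisions

If point agents are allowed to coincide, collisions do not prevent convergence. For symmetric gains, a *generalized solution* of (2) is a locally absolutely continuous curve that satisfies, at almost every time,
$$\dot p_i=-\sum_{j\in\mathcal N_i}k_{ij}f_{ij},\qquad f_{ij}=-f_{ji},$$
where $f_{ij}=P_{g_{ij}}g_{ij}^*$ if $p_i\ne p_j$, and $\|f_{ij}-g_{ij}^*/2\|\le1/2$ if $p_i=p_j$.

This ball contains $P_ug_{ij}^*$ for every unit vector $u$. The right-hand side is therefore a bounded upper semicontinuous set-valued map with nonempty compact convex values. Such an inclusion has a solution for all $t\ge0$ from every initial state [10]. We do not claim uniqueness. The following proof is the Lyapunov argument of [1, Theorem 11], checked at coincidences as well.

**Proposition 1.** *Let Assumption 1 hold, and let $k_{ij}=k_{ji}$. If $p(0)\in\mathcal D$ is not the reflection of $p^\infty$ through the centroid, then every generalized solution converges exponentially to $p^\infty$.*

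*Proof.* The centroid is constant, and we place it at the origin. Since $e_{ij}^{\mathrm T}f_{ij}=0$ whether or not $p_i=p_j$, the norm $\|p\|=\|p^\infty\|$ is constant too. Let $D$ bound the distances between agents. In both cases,
$$f_{ij}^{\mathrm T}g_{ij}^*\ge\|P_{g_{ij}^*}e_{ij}\|^2/D^2.$$
Hence, by Assumption 1, there is $\kappa>0$ such that
$$(p^\infty)^{\mathrm T}\dot p=\gamma\sum_{(i,j)\in\mathcal E}k_{ij}\|e_{ij}^*\|\,f_{ij}^{\mathrm T}g_{ij}^*\ge\kappa\operatorname{dist}(p,\operatorname{span}\{p^\infty\})^2.$$
The cosine $\chi$ of the angle between $p$ and $p^\infty$ thus satisfies $\dot\chi\ge\kappa(1-\chi^2)$. Since $\chi(0)>-1$, it tends to $1$ exponentially. ∎

### B. A Collision-Free Control Law

If coincidences are not acceptable, Theorem 1 leaves (6) as the only candidate among the laws (2).

**Theorem 5 (Three Anchors).** *Consider law (6) with distinct target points.*

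(a) *If there are at most three anchors, then from almost every initial formation no two agents ever coincide.*

(b) *Suppose that $p_1^*,p_2^*,p_3^*$ are not collinear, that $m_1=m_2=m_3=1$, and that all other weights vanish. Then from almost every initial formation there are $\gamma>0$ and $\zeta\in\mathbb R^d$ such that $p_i(t)\to\gamma p_i^*+\zeta$ exponentially for all $i$.*

*Proof.* (a) The anchors form an autonomous subsystem. Pairing the two terms of each edge shows that $\sum_im_ip_i$ and $\sum_im_i\|p_i\|^2$ are constant. Hence three anchors cannot meet at one point. By Lemmas 2 and 3, applied to this subsystem, the anchors remain distinct forever from almost every initial formation.

Every edge contains an anchor. So if the anchors remain distinct, every colliding edge of the full system satisfies the hypothesis of Lemma 3. Thus $\mathcal C$ is null by Lemma 2. Remark 1 covers non-neighbors.

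(b) The anchors obey (2) with symmetric gains on a triangle, which is infinitesimally bearing rigid. By (a) and Proposition 1, for almost every initial formation the solution exists forever and there are $\gamma>0$ and $\zeta$ such that the errors $z_i=p_i-\gamma p_i^*-\zeta$ decay exponentially for $i\le3$.

For $i>3$, the identities $\gamma e_{il}^*=e_{il}+z_i-z_l$ and $P_{g_{il}}e_{il}=0$ give
$$\gamma\dot z_i=-\Big(\sum_{l=1}^3P_{g_{il}}\Big)z_i+\sum_{l=1}^3P_{g_{il}}z_l. \tag{8}$$
The matrix in parentheses is positive semidefinite and the last term is integrable, so $z_i$ is bounded. For any unit vector $u$,
$$u^{\mathrm T}P_{g_{il}}u=\operatorname{dist}(p_l,\,p_i+\mathbb Ru)^2/\|e_{il}\|^2.$$
The denominators are bounded. Since the anchors tend to a nondegenerate triangle, for large $t$ every line is at a uniformly positive distance from at least one of them. The matrix in (8) is therefore eventually uniformly positive definite, and $z_i$ decays exponentially. ∎

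The law in part (b) uses at most three bearing measurements per agent. The desired distances enter only as fixed gains, and no distance is measured.

## VI. Examples

*Triangles.* Under law (1), the edge $(1,2)$ of a nondegenerate triangle is capturing exactly when $\|e_{13}^*\|\ne\|e_{23}^*\|$. An arbitrarily small change in the shape of an equilateral target therefore creates an open set of collisions. For three agents under Assumption 1, Theorems 1 and 5(a) show that $\mathcal C$ is null if and only if (5) holds.

*The square of [1].* This target has four sides and one diagonal, with $g_{12}^*=(0,1)$, $g_{14}^*=g_{23}^*=(1,0)$ and $g_{13}^*=(1,1)/\sqrt2$. For the edge $(1,2)$ and $h=4$, the proof of Lemma 1 gives $w=(1,-1)/2$ and $v=(1,3)/2$. Place agents 3 and 4 at unit distance from the origin, in the directions $(1-\sqrt2,1)$ and $(1,1)$ respectively. Place agents 1 and 2 very near the origin, with $g_{12}$ close to the direction $(1,3)$. They approach each other at a speed close to $1/\sqrt{10}$ and collide.

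*Lattices.* An $L\times L$ rhombic patch of the triangular lattice, with $L\ge3$, satisfies Assumption 1 and has maximum degree $6$. Its $(L-2)^2$ interior agents are $\sqrt3/2$-corners. Under law (1), its collision-free fraction is therefore at most $e^{-\kappa(L-2)^2}$, even though all its triangles are equilateral.

*Leader-first follower formations.* In the structure of [3], agent 3 observes agent 2, while the leader observes nobody. Condition (5) fails for every choice of positive gains on the sensing links. Under Assumption 1, law (2) thus has an open set of collisions for all $n\ge3$.

## VII. Conclusions and Future Works

Among infinitesimally bearing rigid targets with distinct points, the no-collision assumption for the projection law discards a null set only for regular simplices on complete graphs. For bounded-degree formations with many uniformly nondegenerate corners, it discards all but an exponentially small fraction of the initial formations. The conditional theorems of [1] are not contradicted, but their condition is a substantial restriction. It can be removed by admitting generalized solutions or, for non-collinear shapes, by using three anchors with gains proportional to the desired distances.

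The classification is complete for law (1), but not for arbitrary gains. Under Assumption 1, condition (5) is always necessary for a null collision set. We have proved it sufficient only for at most three anchors, and for regular simplices with equal weights. Whether it is always sufficient remains open. By Lemmas 2 and 3, the question concerns only collisions in which three or more anchors meet at one point.

## Appendix: Proof of Lemma 4

Law (1) depends on $p^*$ only through its bearings, so we may assume $\|e_{ij}^*\|=\sqrt2$. After rescaling time, the law is (6) with all weights equal to one.

Let $T<\infty$, and let $\mathcal K$ be a maximal set of agents that coincide at time $T$. Write $c=|\mathcal K|$. Lemma 3 covers $c=2$, so assume $c\ge3$. Since the scale is preserved, $N=n-c\ge1$. Put $s=T-t$. All constants below may depend on the solution.

**Step 1: Dynamics of the cluster.** Let $q(t)$ and $y$ in $\mathbb R^{dc}$ be the current and target configurations of $\mathcal K$, each with its own centroid subtracted. Then $q=O(s)$. For $l\notin\mathcal K$, there is a unit vector $u_l$ such that $g_{il}=u_l+O(s)$ for all $i\in\mathcal K$. Let
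$$M=\sum_{l\notin\mathcal K}P_{u_l},\qquad\bar M=I_c\otimes M.$$
Subtracting the mean velocity of the cluster gives
$$\dot q=B(t)y+\bar My+O(s), \tag{9}$$
where $(B(t)x)_i=\sum_{j\in\mathcal K\setminus\{i\}}P_{g_{ij}}(x_i-x_j)$. The matrix $B$ is symmetric, and it satisfies $0\preceq B\preceq cI$ and $Bq=0$.

With $\theta_{ij}=\angle(g_{ij},g_{ij}^*)$ and sums over pairs in $\mathcal K$, define
$$\psi(t)=y^{\mathrm T}By=2\sum_{i<j}\sin^2\theta_{ij},\qquad J(t)=\int_t^T\psi,\qquad\alpha=y^{\mathrm T}\bar My.$$
Take the inner product of (9) with $y$ and with $q/\|q\|$, and integrate from $t$ to $T$. This yields
$$y^{\mathrm T}q=-J-\alpha s+O(s^2),\qquad\|q\|\le\|\bar My\|s+O(s^2). \tag{10}$$

**Step 2: Geometry of the simplex.** We have $\|y_i\|^2=1-1/c$ and $y_i^{\mathrm T}y_j=-1/c$ for $i\ne j$. So $\Pi=\sum_iy_iy_i^{\mathrm T}$ is an orthogonal projection of rank $c-1$, and
$$\alpha=\operatorname{tr}(M\Pi)=\sum_{l\notin\mathcal K}(c-1-u_l^{\mathrm T}\Pi u_l)\ge N(c-2)>0.$$
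Since $0\preceq M\preceq NI$, we also have $\|\bar My\|^2\le N\alpha$. Together these give $(c-2)\|\bar My\|^2\le\alpha^2$, that is,
$$\beta:=\alpha-\sqrt{c-2}\,\|\bar My\|\ge0.$$

Fix $i\ne j$ in $\mathcal K$, and let $y'=(I_c\otimes P_{g_{ij}^*})y$. The number $y_k^{\mathrm T}g_{ij}^*$ equals $1/\sqrt2$ for $k=j$, equals $-1/\sqrt2$ for $k=i$, and vanishes otherwise. Hence $\|y'\|^2=c-2$ and $q^{\mathrm T}(y-y')=e_{ij}^{\mathrm T}g_{ij}^*/\sqrt2$. By the Cauchy–Schwarz inequality and (10),
$$\frac{e_{ij}^{\mathrm T}g_{ij}^*}{\sqrt2}\le y^{\mathrm T}q+\sqrt{c-2}\,\|q\|\le-J(t)-\beta s+O(s^2). \tag{11}$$
If $\beta>0$, the right-hand side is negative for small $s$, as required.

**Step 3: The case $\beta=0$.** We show that $J(t)$ is at least a positive multiple of $s$.

The vector $\bar My$ is not a multiple of $y$. Indeed, $\bar My=\lambda y$ would give $\alpha=\lambda(c-1)$ with $\lambda>0$, and then $\beta=\lambda\big(c-1-\sqrt{(c-1)(c-2)}\big)>0$.

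Define $Rx=\big(P_{g_{kl}^*}(x_l-x_k)\big)_{k<l}$ for pairs in $\mathcal K$. If $Rx=0$, then $x_l-x_k=\gamma_{kl}e_{kl}^*$ for scalars $\gamma_{kl}$. Summing around triangles shows that these scalars are all equal. So the only vectors with zero centroid in the kernel of $R$ are the multiples of $y$. Since $\bar My$ has zero centroid, $\nu:=\|R\bar My\|>0$.

Choose $t'\in[t,t+s/2]$ with $\psi(t')\le2J(t)/s$. Integrating (9) gives
$$(T-t')\bar My=-q(t')-\int_{t'}^TBy+O(s^2). \tag{12}$$
The first two terms on the right satisfy
$$\|Rq(t')\|^2=\sum_{k<l}\|e_{kl}(t')\|^2\sin^2\theta_{kl}(t')=O\big(s^2\psi(t')\big)=O\big(sJ(t)\big)$$
and
$$\Big\|\int_{t'}^TBy\Big\|\le\int_t^T\sqrt{c\psi}\le\sqrt{c\,sJ(t)}.$$
Applying $R$ to (12), we obtain $\nu s/2\le C\sqrt{sJ(t)}+Cs^2$ for some constant $C$. Thus $J(t)\ge\nu^2s/(16C^2)$ for small $s$, and the right-hand side of (11) is again negative.

In both cases $g_{ij}^{\mathrm T}g_{ij}^*<0$ near $T$ for all pairs in $\mathcal K$. Since $\mathcal K$ was arbitrary, the collision is reversed. ∎
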